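# Sharp Step-Size Bounds for the Discrete-Time Improved Dual Assignment Network

Claude

*Autonomous unpublished manuscript*

***Abstract*— The discrete-time improved dual neural network (IDNN) is known to solve an $n\times n$ assignment problem if the solution is unique, the regularization parameter $q$ is at most a threshold $q^*$, and the step size is below $1/n$. This brief determines how far the step size can be raised. For $n\ge8$ and $q\le q^*/\rho$ with $\rho\ge1$, the network is shown to converge globally for every step size below $\max\{\sqrt{2\rho/n},\,4(\rho+1)/(n+8)\}$. When $4$ divides $n$, explicit periodic orbits show that this worst-case bound is tight to within $1/n$, and exactly tight if $\rho\ge n/8$. For sorting with equally spaced position weights, the worst-case critical step size is determined within a factor of two by bounds that do not depend on $n$.**

***Index Terms*— Assignment problem, global convergence, periodic orbit, sorting problem, step size.**

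## I. Introduction

Several recurrent neural networks have been designed for the assignment problem (e.g., [1], [2]), and discrete-time versions are of interest for digital hardware [3]. Starting from the *improved dual neural network* (IDNN) [4], Hu and Wang [5] obtained a discrete-time assignment network with $2n$ neurons and two constants, a regularization parameter $q$ and a step size $\beta$. They proved global convergence for $\beta<2/\lambda_{\max}(\mathbf A^T\mathbf A)=1/n$, where $\mathbf A$ is the constraint matrix. They regarded this bound as conservative and used a heuristic schedule of much larger steps in simulations. How large the step may safely be was left unsettled.

The bound $1/n$ is the classical limit $2/L$ for gradient descent with an $L$-Lipschitz gradient. The corresponding restriction is also imposed in recent analyses of dual gradient methods for quadratically regularized optimal transport [6], [7]. In [8], the same eigenvalue is observed to force tiny steps in a primal–dual assignment algorithm, and a heuristic replacement is proposed. For a different network, which solves linear equations and inequalities, a tight step-size bound is given in [9].

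Convergence beyond $2/L$ has been studied for logistic regression, where any constant step works on separable data [10] and cycles can occur on nonseparable data [11]. The cycles in [11] alternate a slow drift with a single kick, as do those constructed below. None of these results covers the assignment network, and we know of no guarantee for it beyond $1/n$.

In this brief, we show that for $n\ge8$ the convergence theorem of [5] holds, under its original assumptions, with $1/n$ replaced by $\sqrt{2/n}$. Both the exponent and the constant are asymptotically optimal. We also determine how much more is gained by decreasing $q$. The proof uses a Lyapunov function that involves two consecutive steps.

## II. Problem Formulation

Given costs $\mathbf c=\{c_{ij}\}$, the assignment problem asks for a permutation $\pi$ that minimizes $\sum_i c_{i\pi(i)}$. As in [5], the minimizer is assumed to be unique. After the columns are relabeled, it is the identity, whose matrix is denoted by $\mathbf I$. The IDNN minimizes

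$$\frac q2\sum_{i,j}x_{ij}^2+\sum_{i,j}c_{ij}x_{ij}$$

over doubly stochastic matrices. The minimizer is $\mathbf I$ if and only if $q\le q^*$, where

$$q^*=\min_{\pi\ne\mathrm{id}}\frac{\sum_i (c_{i\pi(i)}-c_{ii})}{|\{i:\pi(i)\ne i\}|}.\tag{1}$$

See [5, Th. 1 and (3)] for sufficiency and [12, Th. 2.5] for the equivalence.

For $\rho\ge1$, an instance $(\mathbf c,q)$ is called *$\rho$-admissible* if its optimal assignment is unique and $0<q\le q^*/\rho$. The assumptions of [5] are the case $\rho=1$. Write $p_{ij}=c_{ij}/q$.

*Lemma 1:* For every $\rho$-admissible instance, there exist $\bar{\mathbf u},\bar{\mathbf v}\in\mathcal R^n$ such that

$$\bar u_i+\bar v_i=p_{ii}+1,\qquad \bar u_i+\bar v_j\le p_{ij}+1-\rho\quad(i\ne j).\tag{2}$$

*Proof:* Regard the right-hand sides of (2) as a new cost matrix. By (1), the identity is optimal for it. Then (2) is dual feasibility and complementary slackness for the assignment linear program. ∎

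## III. The Network

### A. Architecture

Let $g(s)=\min\{1,\max\{0,s\}\}$. The network has state $\mathbf z=(\mathbf u,\mathbf v)$ and is described by:

1) state equations

$$\begin{aligned}u_i(k+1)&=u_i(k)+\beta\Big(1-\sum_j x_{ij}(k)\Big)\\ v_j(k+1)&=v_j(k)+\beta\Big(1-\sum_i x_{ij}(k)\Big);\end{aligned}\tag{3}$$

2) output equations

$$x_{ij}(k)=g\big(u_i(k)+v_j(k)-p_{ij}\big).$$

The argument of $g$ is called the *input* of entry $(i,j)$.

*Definition 1:* The *critical step size* $\beta_c(n,\rho)$ is the supremum of all $b$ such that $\mathbf x(k)\to\mathbf I$ for every $\beta\in(0,b)$, every $\rho$-admissible instance of size $n$, and every initial state.

### B. Comparison With the Existing Bound

For $n\ge8$ and $\rho\ge1$, let

$$B(n,\rho)=\max\Big\{\sqrt{\frac{2\rho}{n}},\ \frac{4(\rho+1)}{n+8}\Big\}.\tag{4}$$

The maximum is the first term for $\rho\le n/8$ and the second for $\rho\ge n/8$. Both terms equal $1/2$ at $\rho=n/8$. Equivalently, $B$ solves $\Phi(B)=\rho$, where $\Phi$ is the continuous increasing function

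$$\Phi(\beta)=\begin{cases}n\beta^2/2,&\beta\le1/2\\ n\beta/4+2\beta-1,&\beta\ge1/2.\end{cases}$$

The results are summarized in Table I. Its second to fourth rows assume $n\ge8$, and their last column assumes that $4$ divides $n$.

TABLE I: STEP-SIZE BOUNDS

| | Instances | Global convergence | Some instance cycles |
|---|---|---|---|
| [5] | $q\le q^*$ | $\beta<1/n$ | not studied |
| Theorems 1, 2 | $q\le q^*$ | $\beta<\sqrt{2/n}$ | $\beta\ge\sqrt{2/n}+1/n$ |
| Theorems 1, 2 | $1\le\rho\le n/8$ | $\beta<\sqrt{2\rho/n}$ | $\beta\ge\sqrt{2\rho/n}+1/n$ |
| Theorems 1, 2 | $\rho\ge n/8$ | $\beta<\frac{4(\rho+1)}{n+8}$ | $\beta\ge\frac{4(\rho+1)}{n+8}$ |
| Theorem 3 | sorting, equally spaced weights | $\beta\le(\rho+1)/4$ | $\beta\ge(\rho+1)/2$ |

The improvement depends on the condition $q\le q^*$. To see this, take $c_{ii}=0$ and $c_{ij}=1$ for $i\neq j$, so that $q^*=1$, and let $q>1$. On states with all coordinates equal to $w/2$, (3) becomes

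$$w\mapsto w-2\beta\big(g(w)+(n-1)g(w-1/q)-1\big).$$

This map has a fixed point in $(1/q,1)$, near which it is affine with slope $1-2\beta n$. The fixed point is surrounded by two-cycles at $\beta=1/n$ and is unstable for larger $\beta$.

## IV. Stability and Convergence Results

### A. Preliminaries

Let $a_+=\max\{a,0\}$. Norms and inner products of matrices are entrywise, and $\|\cdot\|$ is the $l_2$ norm. A quantity without a time index is taken at step $k$. The superscripts $-$ and $+$ refer to steps $k-1$ and $k+1$.

The point in Lemma 1 is an equilibrium with output $\mathbf I$, and every other equilibrium has the same output. Indeed, the outputs $\mathbf x,\mathbf x'$ of two equilibria have equal row and column sums. Since $g$ is nondecreasing and 1-Lipschitz,

$$0=\sum_{i,j}(u_i-u_i'+v_j-v_j')(x_{ij}-x_{ij}')\ge\|\mathbf x-\mathbf x'\|^2.$$

Fix a *reference equilibrium* $\bar{\mathbf z}=(\bar{\mathbf u},\bar{\mathbf v})$, and put

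$$\sigma_i=\bar u_i+\bar v_i-p_{ii}-1\ge0,\qquad r_{ij}=p_{ij}-\bar u_i-\bar v_j\ge0\quad(i\ne j).$$

The choice in Lemma 1 gives $\sigma_i=0$ and $r_{ij}\ge\rho-1$. We use the coordinates

$$m_i=\frac{(u_i-\bar u_i)-(v_i-\bar v_i)}2,\qquad \ell_i=-(u_i-\bar u_i)-(v_i-\bar v_i).$$

The deficit of a diagonal entry is $d_i=1-x_{ii}=g(\ell_i-\sigma_i)\le g(\ell_i)$. The input of an off-diagonal entry is

$$s_{ij}=m_i-m_j-\frac{\ell_i+\ell_j}2-r_{ij}.\tag{5}$$

One may picture index $i$ as an interval with midpoint $m_i$ and length $\ell_i$. An off-diagonal entry is active when two intervals are too far apart.

Let $\mathbf y$ be $\mathbf x$ with its diagonal set to zero. Let $\mathbf R$ and $\mathbf C$ be the vectors of row and column sums of $\mathbf y$, and put $\mathbf f=\mathbf R-\mathbf C$ and $\mathbf h=\mathbf R+\mathbf C$. Then (3) gives

$$\mathbf m^+=\mathbf m-\frac\beta2\mathbf f,\qquad \boldsymbol\ell^+=\boldsymbol\ell-2\beta\mathbf d+\beta\mathbf h\tag{6}$$

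$$s_{ij}-s_{ij}^-=\beta(d_i^-+d_j^--R_i^--C_j^-).\tag{7}$$

We have $\langle\mathbf m,\mathbf f\rangle=\sum y_{ij}(m_i-m_j)$ and $y_{ij}s_{ij}\ge y_{ij}^2$. Hence (5) and (6) yield

$$\frac{\|\mathbf m^+\|^2-\|\mathbf m\|^2}{\beta}\le-\sum_{i\ne j}y_{ij}(y_{ij}+r_{ij})-\frac12\langle\mathbf h,\boldsymbol\ell\rangle+\frac\beta4\|\mathbf f\|^2.\tag{8}$$

To bound the last term, consider two matrices $\mathbf y,\mathbf y'$ with associated vectors $\mathbf f,\mathbf f'$, and define the symmetric bilinear form

$$Q(\mathbf y,\mathbf y')=\langle\mathbf y,\mathbf y'\rangle-\langle\mathbf y,\mathbf y'^T\rangle-\frac1n\langle\mathbf f,\mathbf f'\rangle.$$

This form is positive semidefinite. To see this, let $\boldsymbol\phi=\mathbf y-\mathbf y^T$, so that $Q(\mathbf y,\mathbf y)=\|\boldsymbol\phi\|^2/2-\|\mathbf f\|^2/n$. Since $\sum_if_i=0$,

$$\|\mathbf f\|^2=\frac12\sum_{i,j}\phi_{ij}(f_i-f_j)\le\frac12\|\boldsymbol\phi\|\sqrt{2n}\,\|\mathbf f\|,$$

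which gives $Q(\mathbf y,\mathbf y)\ge0$. As $\mathbf y$ is nonnegative, we obtain

$$\|\mathbf y\|^2\ge Q(\mathbf y,\mathbf y)+\frac1n\|\mathbf f\|^2\ge\frac1n\|\mathbf f\|^2.\tag{9}$$

The next lemma controls negative lengths. Put $\theta=(2\beta-1)_+$ and $\nu_i=(-\theta-\ell_i)_+$.

*Lemma 2:* For any $\beta>0$, the following statements hold.

1) Each $\nu_i(k)$ is nonincreasing, and

$$\sum_{k\ge1}\langle\mathbf h(k),\boldsymbol\nu(k-1)\rangle\le\Gamma:=\frac{\|\boldsymbol\nu(0)\|^2}{\beta}+4n\|\boldsymbol\nu(0)\|_1.$$

2) If $\mathbf y(k)\to\mathbf 0$, then $\boldsymbol\ell(k)$ is bounded and $\mathbf x(k)\to\mathbf I$.

3) If $\sum_k\|\mathbf y(k)\|_1<\infty$, then $\mathbf z(k)$ converges to an equilibrium.

*Proof:* 1) The map $a\mapsto a-2\beta g(a)$ sends $[-\theta,\infty)$ into itself and fixes every $a<-\theta$. Thus (6) gives $\nu_i^+\le(\nu_i-\beta h_i)_+$.

Fix $i$. If $\nu_i(k+1)>0$, then $\beta h_i(k)\le\nu_i(k)-\nu_i(k+1)$. Such steps contribute at most $\nu_i(0)^2/\beta$ in total. Any other nonzero term has $\nu_i(k-1)>0=\nu_i(k+1)$. There are at most two such terms, and each is at most $2n\nu_i(0)$.

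2) Fix $\delta\in(0,1)$, and take $k$ so large that $h_i\le\delta$ from then on. If $\ell_i-\sigma_i\ge\delta$, then $\ell_i$ decreases by at least $\beta\delta$. Otherwise, it increases by at most $\beta\delta$. Hence $\limsup(\ell_i-\sigma_i)\le(1+\beta)\delta$, and so $d_i\to0$. By 1), $\ell_i$ is also bounded below.

3) By (6), $\mathbf m(k)$ converges. The sequence $\ell_i(k)-\beta\sum_{j<k}h_i(j)$ is nonincreasing and bounded below, so $\ell_i(k)$ converges too. The limit is an equilibrium by continuity. ∎

A one-step estimate suffices for $\beta>1/2$ and for sorting.

*Lemma 3:* Let $\omega_{ij}\ge1$ and $\Lambda>0$. Suppose that $1+r_{ij}\ge\rho\omega_{ij}$ for $i\ne j$, and that $\|\mathbf f\|^2\le\Lambda\sum_{i\ne j}\omega_{ij}y_{ij}^2$ at every state. If

$$\theta\le\rho-1\quad\text{and}\quad \beta\Lambda/4+\theta<\rho,$$

then $\mathbf y(k)\to\mathbf 0$. If also $\theta<\rho-1$, then $\sum_k\|\mathbf y(k)\|_1<\infty$.

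*Proof:* Let $S=\sum_{i\ne j}y_{ij}(y_{ij}+r_{ij}-\theta)$. Since $r_{ij}\ge\rho-1\ge\theta$ and $y_{ij}\ge y_{ij}^2$,

$$S\ge\|\mathbf y\|^2+(\rho-1-\theta)\|\mathbf y\|_1,\qquad S\ge(\rho-\theta)\sum_{i\neq j}\omega_{ij}y_{ij}^2.$$

As $\ell_i\ge-\theta-\nu_i$, the right-hand side of (8) is at most

$$-\Big(1-\frac{\beta\Lambda}{4(\rho-\theta)}\Big)S+\frac12\langle\mathbf h,\boldsymbol\nu\rangle.$$

The last term is summable by Lemma 2. Therefore $\sum_kS(k)<\infty$, and both claims follow. ∎

With $\rho=1$, $\omega_{ij}=1$, and $\Lambda=n$, Lemma 3 reaches only $\beta<4/n$. To go further, we use the fact that an input can rise by at most $\beta(d_i^-+d_j^-)$ in one step. A large value of $\|\mathbf f\|$ must therefore be paid for either by deficits at the preceding step or by a decrease of the nonnegative quantity

$$P=\frac12Q(\mathbf y,\mathbf y)+E,\qquad E=\sum_{i\ne j}(s_{ij}-1)_+.$$

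*Lemma 4:* If $1/n\le\beta\le1/2$, then for every $k\ge1$

$$\frac1n\|\mathbf f\|^2+P-P^-\le\beta\langle\mathbf h,g(\boldsymbol\ell^-)\rangle+\langle\mathbf h,\boldsymbol\nu^-\rangle.\tag{10}$$

*Proof:* The definition of $g$ gives

$$y_{ij}s_{ij}=y_{ij}^2+(s_{ij}-1)_+,\qquad y_{ij}s_{ij}^-\le y_{ij}y_{ij}^-+(s_{ij}^--1)_+.$$

Multiplying (7) by $y_{ij}$, summing, and using $\mathbf d^-\le g(\boldsymbol\ell^-)$, we get

$$\beta\langle\mathbf h,g(\boldsymbol\ell^-)\rangle\ge\|\mathbf y\|^2-\langle\mathbf y,\mathbf y^-\rangle+E-E^-+\beta\big(\langle\mathbf R,\mathbf R^-\rangle+\langle\mathbf C,\mathbf C^-\rangle\big).$$

Row and column sums are nonnegative and $\beta\ge1/n$, so the last term is at least $\langle\mathbf f,\mathbf f^-\rangle/n$. Consequently,

$$\begin{aligned}\beta\langle\mathbf h,g(\boldsymbol\ell^-)\rangle+\langle\mathbf y,(\mathbf y^-)^T\rangle&\ge\|\mathbf y\|^2-Q(\mathbf y,\mathbf y^-)+E-E^-\\&\ge\frac1n\|\mathbf f\|^2+P-P^-.\end{aligned}$$

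The second line uses (9) and $2Q(\mathbf y,\mathbf y^-)\le Q(\mathbf y,\mathbf y)+Q(\mathbf y^-,\mathbf y^-)$.

It remains to bound $\langle\mathbf y,(\mathbf y^-)^T\rangle$. Suppose that $y_{ij}>0$ and $y_{ji}^->0$. Since $\theta=0$, (7) and (5) give

$$y_{ji}^-\le s_{ji}^-+s_{ij}\le\big(\beta g(\ell_i^-)-\ell_i^-\big)+\big(\beta g(\ell_j^-)-\ell_j^-\big)\le\nu_i^-+\nu_j^-.$$

Hence $\langle\mathbf y,(\mathbf y^-)^T\rangle\le\langle\mathbf h,\boldsymbol\nu^-\rangle$, and (10) follows. ∎

### B. Main Results

*Theorem 1:* Let $n\ge8$, let the instance be $\rho$-admissible, and let $0<\beta<B(n,\rho)$. Then every state trajectory of (3) converges to an equilibrium, and its output converges to the optimal assignment. If $\beta<\sqrt{2/n}$, then in addition every equilibrium is stable in the sense of Lyapunov.

*Proof:* Take the reference equilibrium of Lemma 1. The hypothesis on $\beta$ is $\Phi(\beta)<\rho$.

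*Case 1: $\beta>1/2$.* Here $\beta n/4+\theta<\rho$. As $\beta n/4>1$, we also have $\theta<\rho-1$. By (9), Lemma 3 applies with $\omega_{ij}=1$ and $\Lambda=n$. Lemma 2 then gives convergence of the state and the output.

*Case 2: $\beta\le1/2$.* Choose $\epsilon\in(0,1/2]$ with $n\beta^2/2+2\beta\epsilon<\rho$, and set

$$\lambda=\Big(\frac{\beta n}4-1+\epsilon\Big)_+,\qquad \eta=\rho-\max\{1,\,2\beta(\lambda+1)\}.$$

If $\lambda=0$, then $2\beta(\lambda+1)\le1$. If $\lambda>0$, then $2\beta(\lambda+1)=n\beta^2/2+2\beta\epsilon<\rho$. Thus $\eta\ge0$, and $\eta>0$ when $\rho>1$. Define

$$W(k)=\frac1\beta\|\mathbf m(k+1)\|^2+\lambda P(k)\ge0.$$

For $k\ge1$, write $D=\langle\mathbf h,g(\boldsymbol\ell^-)\rangle$ and $M=\langle\mathbf h,\boldsymbol\nu^-\rangle$. Note that $0\le D\le2\|\mathbf y\|_1$. By (6),

$$\ell_i\ge\ell_i^--2\beta g(\ell_i^-)\ge(1-2\beta)g(\ell_i^-)-\nu_i^-,$$

and hence

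$$-\frac12\langle\mathbf h,\boldsymbol\ell\rangle\le\Big(\beta-\frac12\Big)D+\frac M2.\tag{11}$$

Next, $\beta n/4\le1-\epsilon+\lambda$. If $\lambda>0$, then $\beta>2/n$, so Lemma 4 applies. Whether or not $\lambda>0$, (9) and (10) therefore give

$$\frac\beta4\|\mathbf f\|^2\le(1-\epsilon)\|\mathbf y\|^2+\lambda(\beta D+M-P+P^-).\tag{12}$$

Substituting (11) and (12) into (8) yields

$$\begin{aligned}W-W^-&\le-\epsilon\|\mathbf y\|^2-(\rho-1)\|\mathbf y\|_1+\Big(\beta(\lambda+1)-\frac12\Big)D+\Big(\lambda+\frac12\Big)M\\&\le-\epsilon\|\mathbf y\|^2-\eta\|\mathbf y\|_1+\Big(\lambda+\frac12\Big)M.\end{aligned}$$

Summing and using Lemma 2, we obtain for every $K$

$$W(K)+\sum_{k=1}^K\big(\epsilon\|\mathbf y(k)\|^2+\eta\|\mathbf y(k)\|_1\big)\le W(0)+\Big(\lambda+\frac12\Big)\Gamma.\tag{13}$$

Thus $\mathbf m(k)$ is bounded and $\mathbf y(k)\to\mathbf 0$. By Lemma 2, the state is bounded and $\mathbf x(k)\to\mathbf I$. If $\rho>1$, then $\eta>0$, and the state converges as well.

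*Stability.* Let $\beta<\sqrt{2/n}$. Case 2 with $\rho=1$ needs only $r_{ij}\ge0$ and $\sigma_i\ge0$, so (13) holds with any equilibrium $\bar{\mathbf z}$ as the reference. Its right-hand side is continuous in $\mathbf z(0)$ and vanishes at $\bar{\mathbf z}$.

Given $\delta>0$, every initial state close enough to $\bar{\mathbf z}$ therefore satisfies $\ell_i(0)\le\delta$, $|m_i(k)|\le\delta$, and $\ell_i(k)\ge-\delta$ for all $i$ and $k$. By (5), $h_i\le6n\delta$ at every step, and $h_i=0$ whenever $\ell_i\ge5\delta$. Then (6) gives $\ell_i(k)\le(5+6n\beta)\delta$ for all $k$, which proves stability.

Finally, let $\rho=1$, so that $\beta<B(n,1)=\sqrt{2/n}$. The bounded trajectory has a cluster point. This point has output $\mathbf I$, so it is a stable equilibrium, and the trajectory converges to it. ∎

We now show that Theorem 1 leaves almost no room for improvement.

*Theorem 2:* Let $n\ge8$ be divisible by $4$, let $\rho\ge1$, and write $B=B(n,\rho)$. Suppose that one of the following holds:

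1) $\beta\ge\max\{B,1/2\}$;
2) $\beta\ge B+1/n$;
3) $\beta=B\le1/2$ and $(n+4)B/2$ is an integer.

Then there is a $\rho$-admissible instance with nonnegative costs on which the trajectory from $\mathbf z(0)=\mathbf 0$ is periodic and outputs the zero matrix infinitely often.

*Proof:* In each case, $\beta\ge\sqrt{2/n}\ge4/n$. Define

$$t=\min\{2\beta,1\},\qquad N=\Big\lfloor\frac{t(n+4)}4\Big\rfloor,\qquad \zeta=\frac{4(N-t)}n$$

$$\kappa=\frac{\beta n\zeta}2=2\beta(N-t),\qquad \rho_0=2\beta+\zeta\Big(\frac{\beta n}4-1\Big).$$

Then $N\ge2$, $\max\{0,t-4/n\}<\zeta\le t$, $\kappa\ge2\zeta$, and $\rho_0\ge2\beta$. Split the indices into halves $\mathcal I$ and $\mathcal J$, take $q=1$, and let

$$c_{ij}=\begin{cases}0,&i=j\\ \rho_0-\kappa/2=2\beta-\zeta,&i\in\mathcal I,\ j\in\mathcal J\\ \rho_0+\kappa/2,&i\in\mathcal J,\ j\in\mathcal I\\ \rho_0,&\text{otherwise.}\end{cases}\tag{14}$$

These costs are nonnegative. A permutation sends equally many indices from $\mathcal I$ to $\mathcal J$ and from $\mathcal J$ to $\mathcal I$. Its cost is therefore $\rho_0$ times the number of indices it moves. So the identity is the unique solution, and $q^*=\rho_0$.

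We check that $\rho_0\ge\rho$. In cases 1) and 3), $t(n+4)/4$ is an integer. Hence $\zeta=t$ and $\rho_0=\Phi(\beta)\ge\rho$. In case 2), we may assume $\beta<1/2$, since otherwise case 1) applies. Then

$$\rho_0\ge2\beta+\Big(2\beta-\frac4n\Big)\Big(\frac{\beta n}4-1\Big)=\frac{n\beta^2}2-\beta+\frac4n\ge\frac n2\Big(\beta-\frac1n\Big)^2\ge\rho.$$

It remains to follow the trajectory. By symmetry, there are numbers $a(k)$ and $b(k)$ such that $u_i=v_j=a$ and $v_i=u_j=b$ for all $i\in\mathcal I$ and $j\in\mathcal J$. The inputs of the four kinds of entries in (14) are, in order,

$$a+b,\qquad 2a-2\beta+\zeta,\qquad 2b-\kappa-2\beta+\zeta,\qquad a+b-\rho_0.\tag{15}$$

The output at $k=0$ is zero, so $a(1)=b(1)=\beta$. The four outputs at $k=1$ are then $t,\zeta,0,0$. Hence $b(2)=\beta(2-t)$ and $a(2)=b(2)-\kappa$.

All inputs in (15) are nonpositive as long as $b\le\kappa/2$ and $a=b-\kappa$. By induction, the output is zero for $2\le k\le N$, and

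$$b(k)=\beta(k-t),\qquad a(k)=b(k)-\kappa.$$

In particular, $(a(N),b(N))=(-\kappa/2,\kappa/2)$. At this state, the inputs are those at $k=0$ with $\mathcal I$ and $\mathcal J$ exchanged. The next $N$ steps therefore add $(\kappa/2,-\kappa/2)$ to $(a,b)$, and $\mathbf z(2N)=\mathbf 0$. ∎

*Corollary 1:* Let $n\ge8$, $\rho\ge1$, and $n'=4\lfloor n/4\rfloor$. Then

$$B(n,\rho)\le\beta_c(n,\rho)\le B(n',\rho)+\frac1{n'}.$$

In particular, $\beta_c(n,\rho)=(1+O(n^{-1/2}))B(n,\rho)$ uniformly in $\rho$. If $4$ divides $n$ and $\rho\ge n/8$, then $\beta_c(n,\rho)=4(\rho+1)/(n+8)$.

*Proof:* The lower bound is Theorem 1. For the upper bound, pad the instance of size $n'$ from Theorem 2 with new indices. Give the new diagonal entries cost zero and all other new entries a large cost. For a large enough cost, $q^*$ is unchanged, the new states stay in $[0,1/2+\beta]$, and the new off-diagonal outputs stay zero. The original block therefore still cycles.

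The asymptotic statement follows from $B(n',\rho)\le(n/n')B(n,\rho)$ and $B(n,\rho)\ge\sqrt{2/n}$. The last statement follows from case 1) of Theorem 2. ∎

*Remark 1 (persistence of the cycles):* If $\beta>\max\{B,1/2\}$ in Theorem 2, failure occurs on an open set of costs and initial states. Here $t=\zeta=1$ and $\rho_0>\rho$. In (14), raise the diagonal costs by a small $\delta>0$ and lower the costs between the halves by $\delta$. By (15), the outputs on the orbit are unchanged, and every input now lies outside $[0,1]$. Also, $q^*\ge\rho_0-2\delta>\rho$. All nearby costs and initial states produce the same $2N$ outputs, and hence a periodic trajectory.

*Remark 2 (speed):* Larger steps improve the error guarantee proportionally. Suppose that $\mathbf c\ge\mathbf 0$, $\mathbf z(0)=\mathbf 0$, $\rho\ge2$, $\beta\le1/2$, and $n\beta^2+2\beta\le\rho$. With the equilibrium of Lemma 1, we have $\Gamma=0$, $\mathbf y(0)=\mathbf 0$, and $W(0)=\|\mathbf m(0)\|^2/\beta$. Taking $\epsilon=1/2$ gives $\eta\ge\rho/2$. Summing (6) gives $\sum_k\|\mathbf d\|_1\le\|\boldsymbol\ell(0)\|_1/(2\beta)+\sum_k\|\mathbf y\|_1$. Thus (13) implies

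$$\sum_{k\ge0}\|\mathbf x(k)-\mathbf I\|_1\le\frac1\beta\Big(\frac{\|\bar{\mathbf u}+\bar{\mathbf v}\|_1}2+\frac{\|\bar{\mathbf u}-\bar{\mathbf v}\|^2}\rho\Big).$$

The factor $1/\beta$ is unavoidable, because no state variable can rise by more than $\beta$ per step.

We turn to sorting, with the position weights used in [5, Example 2]. Here the dependence on $n$ disappears.

*Theorem 3:* Let $n\ge2$ and $c_{ij}=\xi_i(n+1-j)$, where the numbers $\xi_i$ are distinct with minimum gap $\Delta$. Suppose that $\rho:=\Delta/(2q)\ge1$.

1) If $0<\beta\le(\rho+1)/4$, the output converges to the sorting permutation from every initial state. In particular, this holds for $\beta=1/2$.
2) If $\beta\ge(\rho+1)/2$, there are $n$ numbers with minimum gap $\Delta$ for which the network has a two-cycle.

*Proof:* Relabel the items so that $\xi_1<\dots<\xi_n$. Choose $\bar{\mathbf v}$ with $\bar v_j-\bar v_{j+1}=(\xi_j+\xi_{j+1})/(2q)$, and let $\bar u_i=p_{ii}+1-\bar v_i$. For $i\ne j$,

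$$1+r_{ij}=\frac1q\sum_{l=\min\{i,j\}}^{\max\{i,j\}-1}\Big|\frac{\xi_l+\xi_{l+1}}2-\xi_i\Big|\ge\rho(i-j)^2.\tag{16}$$

So this point satisfies (2), which implies $q^*\ge\Delta/2$. Exchanging the two closest items shows that $q^*=\Delta/2$.

1) By the Cauchy–Schwarz inequality and $\sum_{j\ne i}(i-j)^{-2}\le\pi^2/3$,

$$f_i^2\le\frac{\pi^2}3\sum_{j\ne i}(i-j)^2(y_{ij}^2+y_{ji}^2).$$

Take $\omega_{ij}=(i-j)^2$ and $\Lambda=2\pi^2/3<8$. We have $\theta\le(\rho-1)/2$ and $\beta\Lambda/4+\theta<2\beta+\theta\le\rho$. Lemmas 3 and 2 give the claim.

2) Let $\xi_2-\xi_1=\Delta$, so that $r_{12}=r_{21}=\rho-1$. By (16), the remaining gaps can be taken so large that all other $r_{ij}$ exceed $\beta$. Start at $\bar{\mathbf z}$ with $u_1,u_2,v_1,v_2$ lowered by $1/2$.

The leading $2\times2$ block of the output is zero, so these four variables rise by $\beta$. The inputs in the block become $2\beta$ and $2\beta-\rho$, both at least $1$. All four outputs then equal $1$, and the variables return to their initial values. No other output or state changes. ∎

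## V. Illustrative Examples

The values in this section are exact and follow from the formulas above.

*Example 1:* Let $n=100$, $q=1$, and $\beta=0.15$. Then $N=7$, $\zeta=0.268$, and $\kappa=2.01$. The four costs in (14) are $0$, $0.032$, $2.042$, and $1.037$. The trajectory from the origin has period $14$ and passes through the following states.

| $k$ | 0 | 1 | 2 | 7 | 8 | 9 | 14 |
|---|---|---|---|---|---|---|---|
| $a$ | 0 | 0.15 | −1.755 | −1.005 | −0.855 | −0.75 | 0 |
| $b$ | 0 | 0.15 | 0.255 | 1.005 | 1.155 | −0.75 | 0 |

On this instance, Theorem 1 guarantees global convergence for every $\beta\le0.144$. The guarantee in [5] covers $\beta<0.01$.

*Example 2:* Let $n=100$ and $q=1$, and let the four costs in (14) be $0$, $1$, $51$, and $26$. Then $q^*=26$ and $B(100,26)=1$. The network converges globally for every $\beta<1$. At $\beta=1$, the trajectory from the origin has period $52$. The first step size at which global convergence fails is thus exactly $100$ times the bound in [5].

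## VI. Conclusion

For instances with a unique solution and $q\le q^*/\rho$, the critical step size of the discrete-time IDNN is given by (4) up to a factor $1+O(n^{-1/2})$. For $n\ge8$, any step below $\sqrt{2/n}$ may be used with no assumption beyond those of [5]. For sorting with equally spaced weights and $q\le q^*$, the step $1/2$ works at every size.

Two questions remain. First, the cycles with $\beta\le1/2$ are not shown to attract nearby states, so convergence from almost every initial state might hold for larger steps. Second, Lyapunov stability of every equilibrium has been proved only for $\beta<\sqrt{2/n}$, although global convergence holds for all $\beta<B(n,\rho)$.
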